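\documentclass[letterpaper, 10 pt, conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}

\title{\LARGE \bf A Short Proof of Nominal Performance Recovery\\
in Aerial Wire-Pulling under a Small-Gain Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, a short proof is given for the main theorem of Byun et al.\ on aerial plug-pulling, in a corrected form. The theorem says that a sufficiently fast disturbance observer keeps the attitude, its rate and the nominal input close to their nominal values for all time. It is printed with arbitrary positive filter coefficients, and we show by an exact solution that it is false in this generality. We prove its entire conclusion for bounded Lipschitz models with uniformly asymptotically stable nominal motions, under a small-gain condition on the filters. This condition follows from those that the original argument tacitly needs. The proof consists of Plancherel's identity on short time windows and Gr\"onwall's inequality on long ones, and it uses no Lyapunov function, circle criterion or singular perturbation theorem. For the manipulator with a rigid-body nominal gain, identical filters and a componentwise or radial saturation, we also show that all positive coefficients are admissible.
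\end{abstract}

\section{INTRODUCTION}
A disturbance observer (DOB) is an inner control loop which makes an uncertain plant behave like a nominal model. It is useful in aerial manipulation, where contact with the environment changes the dynamics of the vehicle. When a task consists of several modes, convergence in each mode is not enough. The transient must also be close to the planned one, because it decides when the next mode begins.

As an example, Byun, Lee, Seo, Jang, Choi and Kim \cite{byun} study a multirotor which pulls a plug out of a socket. Their main theorem \cite[Theorem 1]{byun} asserts that, in the wire-pulling mode, the actual motion stays within any prescribed distance of the nominal motion if the time constant of the DOB is small enough. This paper derives that conclusion from one integral estimate.

\subsection{Related Works}
The saturated DOB and its transient analysis are due to Back and Shim \cite{bs08,bs09}, and were adapted to multirotors in \cite{kim,lee}. The proof in \cite{byun} follows these works. It introduces fast coordinates, finds their quasi-steady state and shows that this state is unique. It then takes the exponential decay of the fast error from \cite{lee} and applies Tikhonov's theorem on the infinite interval \cite[Ch.~11]{khalil}. Ha and Back \cite{ha} present the fast part of this method in detail for a related controller, using a Lyapunov function supplied by the circle criterion. The infinite-interval theorem is itself a substantial result; see \cite{hopp} and the later proof in \cite{banasiak}. However, this route controls the whole fast state at every instant, whereas the plant only needs the integral of the compensation error to be small.

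The tools used below are classical. The small-gain argument is that of Zames \cite{zames}. It has been applied to a multirotor DOB in \cite{sjlee} and to transient bounds in adaptive control in \cite{hc}. Freezing slowly varying coefficients is standard \cite{desoer}, and so is the use of saturation against peaking \cite{ek}. Restarting a finite-time estimate near an attracting solution is known from averaging theory \cite[Ch.~5]{svm}. The energy in Section IV is of the Lur'e type which underlies the Popov criterion \cite[Ch.~7]{khalil}.

\subsection{Contributions}
We combine these tools into a self-contained proof with one lemma. It works directly on the filter equations, so the fast coordinates, the uniqueness argument, the exponential stability lemma and Tikhonov's theorem all drop out. The conclusion is that of \cite{byun}: it holds for all $t\ge0$, uniformly over compact sets of plant and observer initial states.

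We read the stability hypothesis of \cite{byun} as uniform in time, and we add one hypothesis which is not printed there, the small-gain condition in Assumption \ref{as:gain}. Some addition is unavoidable, because the printed statement has a counterexample. Our condition is implied by what the original argument needs. For the manipulator with a rigid-body nominal gain and identical filters, we remove it when the saturation is a gradient. The discussion of mode transitions in \cite{byun} is not part of the theorem and is not treated here.

\subsection{Outline}
Section II describes the model and the controller, and Section III states and proves the theorem. Section IV applies it to the aerial manipulator. Section V gives the counterexample and compares the hypotheses with those of \cite{byun}.

\section{PROBLEM SETUP}
\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $\|\cdot\|_{\I}$ for the $L^2$ norm on an interval $\I$, and $j$ for the imaginary unit. The index $\eta$ used in \cite{byun} is omitted, and $\tau_b,\tau_{b0}$ are written as $\tau,\tau_0$. Throughout, $0<\epsilon\le1$. Constants in $O(\cdot)$ may depend on the model, the fixed design parameters and the sets of initial states, but not on $\epsilon$, the time or the individual solution.

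\subsection{Actual and Nominal Models}
The Euler angles $\eta=[\phi\ \theta\ \psi]^\top$ in the wire-pulling mode obey
\begin{equation}\label{eq:plant}
\ddot\eta=F+G\tau,
\end{equation}
and the nominal model is $\ddot\eta=\bar F+\bar G\tau_0$. The input $\tau_0$ comes from a given outer controller. Let $x$ collect $\eta$, $\dot\eta$ and the state of this controller, if it has one. Then $\tau_0=\tau_0(t,x)$, and the nominal closed loop has the form
\begin{equation}\label{eq:nom}
\dot x=f(t,x).
\end{equation}
The coefficients $F,\bar F,G,\bar G$ are functions of $(t,x)$. The reference, the thrust and the arm motion enter through these arguments, and any additive disturbance is included in $F$.

\subsection{DOB Controller}
For positive constants $a_{i,0},a_{i,1}$, $i=1,2,3$, put $A_0=\operatorname{diag}(a_{i,0})$, $A_1=\operatorname{diag}(a_{i,1})$ and
\[
L=I_3+\epsilon A_0^{-1}A_1\frac{d}{dt}+\epsilon^2A_0^{-1}\frac{d^2}{dt^2}.
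\]
In second-order form, the controller \cite[(12)]{byun} is
\begin{equation}\label{eq:dob}
\begin{aligned}
Lq&=\eta, & Lp&=\Lambda\bar G\tau_0+\Pi(u),\\
u&=p-\Lambda(\ddot q-\bar F), & \tau&=\tau_0+(\Lambda\bar G)^{-1}\Pi(u).
\end{aligned}
\end{equation}
Its state is $(q,\dot q,p,\dot p)\in\mathbb{R}^{12}$, and $\Lambda(t,x)$ is an invertible matrix. The particular $\Lambda$ of \cite{byun} is not needed until Section IV. Define
\begin{equation}\label{eq:defs}
\begin{aligned}
D&=G(\Lambda\bar G)^{-1}, & \alpha&=\bar F+\bar G\tau_0,\\
u^*&=D^{-1}(\alpha-F-G\tau_0), & \beta&=\Lambda\bar G\tau_0+u^*.
\end{aligned}
\end{equation}
Let $\U$ be a bounded open set of states $x$. As in \cite{byun}, the saturation $\Pi:\mathbb{R}^3\to\mathbb{R}^3$ is a bounded $\mathcal{C}^1$ map with $\|\partial\Pi/\partial u\|\le1$ which fixes every value taken by $u^*$ on $[0,\infty)\times\U$.

\subsection{Preliminary: Response of the Filter}
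For $\epsilon=1$, the filter $Lz=\nu$ has the frequency response
\[
P(\omega)=\operatorname{diag}(g_i(\omega)),\qquad
g_i(\omega)=\frac{a_{i,0}}{a_{i,0}-\omega^2+ja_{i,1}\omega}.
\]
It is exponentially stable because its coefficients are positive. Let $h$ be its impulse response, and put
\[
h_\epsilon(t)=\epsilon^{-1}h(t/\epsilon),\qquad N_z=|z|+\epsilon|\dot z|.
\]
Variation of constants in the time $t/\epsilon$ gives a constant $\lambda>0$ such that, with $E(t)=\exp(-\lambda t/\epsilon)$, every solution of $Lz=\nu$ satisfies, for $t\ge s$,
\begin{align}
z(t)&=\int_s^t h_\epsilon(t-t')\nu(t')\,dt'+O\big(N_z(s)E(t-s)\big),\label{eq:voc}\\
N_z(t)&=O\Big(N_z(s)E(t-s)+\sup_{[s,t]}|\nu|\Big).\label{eq:bibo}
\end{align}
The $L^1$ norm of $h_\epsilon$ does not depend on $\epsilon$, and its Fourier transform is $P(\epsilon\omega)$.

\section{STABILITY AND ROBUSTNESS ANALYSIS}
\subsection{Assumptions and Main Theorem}
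\begin{assumption}\label{as:reg}
The functions $F,\bar F,G,\bar G,\Lambda,\tau_0,f$ and the inverses of $G,\bar G,\Lambda$ are bounded and Lipschitz on $[0,\infty)\times\U$.
\end{assumption}

\begin{assumption}\label{as:nom}
The set $S\subset\U$ is compact. Each solution $y$ of (\ref{eq:nom}) with $y(0)\in S$ stays in a compact subset of $\U$ and is locally uniformly asymptotically stable.
\end{assumption}

By the definition of uniform asymptotic stability, for each such $y$ and each $r>0$ there are $\delta\in(0,r]$ and $T>0$ with the following property. If a nominal solution $\hat x$ satisfies $|\hat x(s)-y(s)|\le\delta$ at some time $s\ge0$, then
\begin{equation}\label{eq:uas}
\sup_{t\ge s}|\hat x(t)-y(t)|\le r,\quad
|\hat x(s+T)-y(s+T)|\le\frac{\delta}{2}.
\end{equation}

\begin{remark}
These assumptions make precise Assumptions 1--2 and Remarks 1--3 of \cite{byun}. Bounds and stability are understood to be uniform in time, as the use of Tikhonov's theorem there also requires. Exponential stability is not assumed. A solution which converges to a uniformly asymptotically stable reference solution inherits this stability, by continuous dependence on a finite initial interval.
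\end{remark}

\begin{assumption}\label{as:gain}
With the supremum taken over $\omega\in\mathbb{R}$, $t\ge0$ and $x\in\U$,
\[
\rho=\sup\|P(\omega)-\Lambda(t,x)P(\omega)D(t,x)\|<1.
\]
\end{assumption}

\begin{theorem}\label{thm}
Let Assumptions \ref{as:reg}--\ref{as:gain} hold and let $S_{qp}\subset\mathbb{R}^{12}$ be compact. For every $\sigma>0$ there is $\epsilon^*>0$ with the following property. If $0<\epsilon<\epsilon^*$, each solution of the closed loop (\ref{eq:plant}), (\ref{eq:dob}) starting in $S\times S_{qp}$ exists for all $t\ge0$ and satisfies
\[
\big|(\eta,\dot\eta,\tau_0)(t)-(\bar\eta,\dot{\bar\eta},\bar\tau_0)(t)\big|\le\sigma,\qquad t\ge0.
\]
Here the bars refer to the solution $\bar x$ of (\ref{eq:nom}) with $\bar x(0)=x(0)$.
\end{theorem}

The proof follows the compensation error $e=\Pi(u)-u^*$. By (\ref{eq:plant}), (\ref{eq:dob}) and (\ref{eq:defs}), we have $\ddot\eta=\alpha+De$. Hence
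\begin{equation}\label{eq:slow}
\dot x=f(t,x)+BDe,
\end{equation}
where the constant matrix $B$ inserts a vector into the rows for $\dot\eta$. Put $w=\ddot q$. Differentiating $Lq=\eta$ twice and rewriting (\ref{eq:dob}), we obtain
\begin{equation}\label{eq:loop}
\begin{gathered}
Lp=\beta+e,\qquad Lw=\alpha+De,\\
u-u^*=(p-\beta)-\Lambda(w-\alpha).
\end{gathered}
\end{equation}
As long as $x\in\U$, the properties of $\Pi$ give
\begin{equation}\label{eq:sat}
e=O(1),\qquad |e|\le|u-u^*|.
\end{equation}

\subsection{Analysis on Short Windows}
\begin{lemma}\label{lem}
Let Assumptions \ref{as:reg} and \ref{as:gain} hold. If the DOB starts in $S_{qp}$ and $x$ stays in $\U$ on $[0,t_2]$, then for $0\le t_1\le t_2$,
\[
\int_{t_1}^{t_2}|e|\,dt=O\big(\epsilon^{1/3}(1+t_2-t_1)\big).
\]
\end{lemma}

\begin{proof}
Put $\ell=\epsilon^{1/3}$. By (\ref{eq:slow}) and (\ref{eq:sat}), $\dot x=O(1)$. Thus, along the solution, $\alpha,\beta,\Lambda,D,u^*$ are bounded and change by $O(\ell)$ in time $\ell$.

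The equation $Lq=\eta$ and its derivative read
\begin{align*}
w&=\epsilon^{-2}A_0(\eta-q)-\epsilon^{-1}A_1\dot q,\\
\epsilon\dot w&=\epsilon^{-1}A_0(\dot\eta-\dot q)-A_1w.
\end{align*}
So $N_w(0)=O(\epsilon^{-2})$, while $N_p(0)=O(1)$. Both filters in (\ref{eq:loop}) have bounded inputs, and $\epsilon^{-2}E(\ell)=O(1)$. Therefore (\ref{eq:bibo}) gives
\begin{equation}\label{eq:bdd}
N_p(t)+N_w(t)=O(1),\qquad \ell\le t\le t_2.
\end{equation}

Take a window $\I=[s,s']\subset[\ell,t_2]$ of length at most $\ell$, and let the subscript $s$ denote the value at $(s,x(s))$. Put $\tilde p=p-\beta_s$ and $\tilde w=w-\alpha_s$. Since $L$ fixes constants, (\ref{eq:loop}) and (\ref{eq:bdd}) give, on $\I$,
\begin{equation}\label{eq:frozen}
\begin{gathered}
L\tilde p=e+O(\ell),\qquad L\tilde w=D_se+O(\ell),\\
u-u^*=\tilde p-\Lambda_s\tilde w+O(\ell).
\end{gathered}
\end{equation}
Apply (\ref{eq:voc}) to $\tilde p$ and $\tilde w$, whose data at time $s$ are bounded by (\ref{eq:bdd}). With $k=h_\epsilon-\Lambda_sh_\epsilon D_s$, this yields
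\[
(u-u^*)(t)=\int_s^t k(t-t')e(t')\,dt'+O\big(\ell+E(t-s)\big).
\]
The Fourier transform of $k$ has norm at most $\rho$ by Assumption \ref{as:gain}. We apply Plancherel's identity to $e$ extended by zero outside $\I$, and use (\ref{eq:sat}):
\[
\|e\|_{\I}\le\|u-u^*\|_{\I}\le\rho\|e\|_{\I}+O(\ell^{3/2}+\epsilon^{1/2}).
\]
Since $\rho<1$ and $\epsilon=\ell^3$, we get $\|e\|_{\I}=O(\ell^{3/2})$. The Cauchy--Schwarz inequality then gives $\int_{\I}|e|\,dt=O(\ell^2)$.

The part of $[t_1,t_2]$ after time $\ell$ is a union of at most $1+(t_2-t_1)/\ell$ windows. The part before time $\ell$ contributes $O(\ell)$ by (\ref{eq:sat}). Adding these contributions proves the lemma.
\end{proof}

\subsection{Analysis for the Entire Time Interval}
\begin{proof}[Proof of Theorem \ref{thm}]
Since $\tau_0$ is Lipschitz, it suffices to show, for a given $r>0$ and small $\epsilon$, that $x$ stays in $\U$ and $|x-\bar x|\le3r$. Fix a nominal solution $y$ with $y(0)\in S$. Decrease $r$ so that all closed balls of radius $2r$ about $y(t)$ lie in one compact subset of $\U$, and take $\delta,T$ from (\ref{eq:uas}).

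We claim that, for small $\epsilon$, $|x(0)-y(0)|\le\delta$ implies $|x-y|\le2r$ for all time. Suppose that
\begin{equation}\label{eq:ind}
|x-y|\le2r\ \text{on }[0,s],\qquad |x(s)-y(s)|\le\delta,
\end{equation}
which is true for $s=0$. Let $\hat x$ be the nominal solution with $\hat x(s)=x(s)$. On $[s,s+T]$, as long as $|x-y|\le2r$, equation (\ref{eq:slow}), Lemma \ref{lem} and Gr\"onwall's inequality give
\[
|x-\hat x|\le C\epsilon^{1/3}(1+T)\exp(CT),
\]
where $C$ does not depend on $s$, $\epsilon$ or the solution. Take $\epsilon$ so small that the right side is at most $\delta/2$. Then (\ref{eq:uas}) gives $|x-y|\le3r/2$, so the distance $2r$ is not reached. The filters are linear with bounded inputs, so the solution extends to $s+T$. At that time $|x-y|\le\delta/2+\delta/2$. Thus (\ref{eq:ind}) holds with $s+T$ in place of $s$, and the claim follows by induction.

For the same initial states, (\ref{eq:uas}) gives $|\bar x-y|\le r$, and hence $|x-\bar x|\le3r$. Finitely many of the open balls $\{|x(0)-y(0)|<\delta\}$ cover $S$. We take $\epsilon^*$ to be the least of the corresponding thresholds.
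\end{proof}

\section{APPLICATION TO THE AERIAL MANIPULATOR}
\subsection{Input Gain}
Let $Q\dot\eta$ be the body angular velocity, so that $\det Q=\cos\theta$, and $Q=I_3$ when $\phi=\theta=0$. In \cite{byun}, $G=M_\eta^{-1}Q^\top$ with $M_\eta=Q^\top MQ$. Here $M$ is the inertia of the vehicle about the fixed end-effector with the joints locked. The kinetic energy includes the rotational energy of the multirotor, whose inertia is $J_b$, and all masses and lengths are finite. Hence $J_b\le M\le mI_3$ for a constant $m$. For a diagonal nominal inertia with $0<\bar J<J_b$, we take
\begin{equation}\label{eq:gains}
G=Q^{-1}M^{-1},\quad \bar G=Q^{-1}\bar J^{-1},\quad \Lambda=\bar J^{1/2}Q.
\end{equation}
Put $K=I_3-\Lambda D$ and $\kappa=\sup\|K\|$. Under (\ref{eq:gains}), the matrix $K=I_3-\bar J^{1/2}M^{-1}\bar J^{1/2}$ is symmetric, and
\begin{equation}\label{eq:K}
0<I_3-\bar J^{1/2}J_b^{-1}\bar J^{1/2}\le K\le I_3-\bar J/m.
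\end{equation}
In particular, $\kappa<1$. This comparison of inertias is the idea of \cite[Lemma 2]{byun}.

\begin{remark}\label{rem:G}
The identity \cite[(23)]{byun} holds for the rigid-body nominal gain in (\ref{eq:gains}), but \cite[(10)]{byun} prints $\bar G=\bar J^{-1}Q^\top$. For the printed gain, $\det(\Lambda D)=\det\bar J/(\cos^2\theta\det M)$, so $\|K\|<1$ fails near $|\theta|=\pi/2$. Theorem \ref{thm} applies to either gain whenever its assumptions hold. The two gains agree when $\phi=\theta=0$.
\end{remark}

\subsection{Admissible Filters}
\begin{proposition}\label{prop}
Let Assumptions \ref{as:reg} and \ref{as:nom} hold with the gains (\ref{eq:gains}). Suppose that the three channels share coefficients $a_0,a_1>0$, and call their response $g$. The conclusion of Theorem \ref{thm} holds in each of the following cases:
\begin{enumerate}
\item $\kappa\sup_\omega|g(\omega)|<1$, which is true whenever $a_1^2\ge2a_0$;
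\item $\Pi$ is a gradient, as is every componentwise or radial saturation.
\end{enumerate}
\end{proposition}

\begin{proof}
1) Here $P-\Lambda PD=gK$, so Assumption \ref{as:gain} holds. If $a_1^2\ge2a_0$, then
\[
|g(\omega)|^{-2}=1+\frac{(a_1^2-2a_0)\omega^2+\omega^4}{a_0^2}\ge1.
\]

2) Only the Plancherel step used Assumption \ref{as:gain}, and we replace that step. In (\ref{eq:frozen}), put $z=\tilde p-\Lambda_s\tilde w$ and $v=\epsilon\dot z$. Both are $O(1)$ by (\ref{eq:bdd}). Choose $\Psi$ with $\Psi(0)=0$ and $\nabla\Psi(z)=\Pi(u_s^*+z)-u_s^*$. Then $|\nabla\Psi(z)|\le|z|$ and $e=\nabla\Psi(z)+O(\ell)$. Since $L$ commutes with $\Lambda_s$,
\[
\epsilon\dot v+a_1v+a_0z=a_0K_s\nabla\Psi(z)+O(\ell).
\]
Multiplying by $v^\top K_s^{-1}$ and by $z^\top$, respectively, gives
\begin{align*}
\epsilon\dot V_1+a_1v^\top K_s^{-1}v&=O(\ell),\\
\epsilon\dot V_2+a_0(1-\kappa)|z|^2&\le|v|^2+O(\ell),
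\end{align*}
where
\begin{align*}
V_1&=\tfrac12v^\top K_s^{-1}v+\tfrac{a_0}{2}z^\top K_s^{-1}z-a_0\Psi(z),\\
V_2&=z^\top v+\tfrac{a_1}{2}|z|^2.
\end{align*}
By (\ref{eq:K}), $K_s^{-1}$ is bounded and $K_s^{-1}\ge I_3$. In particular, $V_1,V_2=O(1)$. Integration over $\I$ gives first $\|v\|_{\I}^2=O(\ell^2)$ and then $\|z\|_{\I}^2=O(\ell^2)$. Hence $\int_{\I}|e|\,dt=O(\ell^{3/2})$. Lemma \ref{lem} therefore holds with $\epsilon^{1/6}$ in place of $\epsilon^{1/3}$, and Section III-C applies with the same replacement.
\end{proof}

\section{COUNTEREXAMPLE \& DISCUSSION}
We now show that Assumption \ref{as:gain} cannot simply be deleted. The example meets the conditions printed in \cite{byun}, with either nominal gain of Remark \ref{rem:G}.

\subsection{Setup}
Take $G$ and $\Lambda$ as in (\ref{eq:gains}), with $\bar J=I_3$, $J_b=2I_3$ and
\[
M=\begin{bmatrix}3&0&1\\0&4&0\\1&0&3\end{bmatrix}.
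\]
This is the inertia of a body of unit mass on a massless arm with offset $[1\ 0\ {-1}]^\top$. Let $F=\bar F=-Q^{-1}\dot Q\dot\eta$, which means that the external torque cancels the gravity, thrust and gyroscopic moments. Use the reference $\eta_d=0$ and
\[
\tau_0=-\bar G^{-1}\big(\bar F+\chi(t)(\eta+2\dot\eta)\big),
\]
where $\chi$ is smooth, equals $0$ on $[0,1]$ and equals $1$ on $[2,\infty)$. The nominal loop $\ddot\eta=-\chi(t)(\eta+2\dot\eta)$ is linear and uniformly exponentially stable. Since $u^*(t,0)=0$, there is a small ball $\U$ about $0$ on which Assumption \ref{as:reg} holds and $|u^*|\le1/4$. Assumption \ref{as:nom} holds for a smaller closed ball $S$ about $0$.

Choose scalar $\mathcal{C}^1$ functions as follows.
\begin{itemize}
\item $b_1(r)=r$ on $[0,1/4]$, $b_1=0$ on $[1,\infty)$, and $|b_1'|\le1$.
\item $b_2=0$ on $[0,1]$, $b_2=1$ on $[11.5,\infty)$, and $0\le b_2'\le0.1$.
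\item $b_3(r)=r$ on $[0,2]$, while $|b_3|\le2.2$ and $|b_3'|\le1$ on $\mathbb{R}$.
\end{itemize}
Define the bounded $\mathcal{C}^1$ map
\[
\Pi(u)=b_1(|u|)\frac{u}{|u|}
+b_2(|u|)\,b_3\Big(\frac{u_1-u_3+21}{20}\Big)\begin{bmatrix}1\\0\\3\end{bmatrix},
\]
with $\Pi(0)=0$. It is the identity for $|u|\le1/4$. For $|u|\le1$, only the first term is present, and its Jacobian has norm at most $1$. For $|u|\ge1$, only the second is present, and its Jacobian has norm at most $\sqrt{10}\,(0.22+\sqrt2/20)<1$. Thus $\Pi$ is admissible. Finally, take $(a_{i,0},a_{i,1})=(20/19,1/19)$ for $i=1,2$, and $(a_{3,0},a_{3,1})=(10/11,1/11)$.

\subsection{An Exact Solution}
For $0\le t\le1$, write $\vartheta=t/\epsilon$ and set
\begin{gather*}
\phi=\theta=0,\qquad \psi=t^2/2+\epsilon^2(1-\cos\vartheta),\\
u=\begin{bmatrix}1\\0\\2\end{bmatrix}
+10\begin{bmatrix}\sin\vartheta+\cos\vartheta\\0\\ \sin\vartheta-\cos\vartheta\end{bmatrix}.
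\end{gather*}
Along this motion, $Q=\Lambda=\bar G=I_3$, $F=\bar F=\tau_0=0$ and $\ddot\psi=1+\cos\vartheta$. Also, $|u|\ge10\sqrt2-\sqrt5>11.5$ and $u_1-u_3+21=20\ddot\psi$. Substitution gives
\begin{align*}
\Pi(u)&=[1\ 0\ 3]^\top\ddot\psi=M\ddot\eta,\\
Lu&=[1\ 0\ 2]^\top\ddot\psi=(M-I_3)\ddot\eta.
\end{align*}
Let $p$ solve $Lp=M\ddot\eta$ with $p(0)=\dot p(0)=0$, and let $q$ solve $\ddot q=p-u$. Then $Lq-\eta$ has zero second derivative. It vanishes identically if we choose
\begin{align*}
\dot q(0)&=\epsilon A_0^{-1}\big(A_1u(0)+\epsilon\dot u(0)\big)=O(\epsilon),\\
q(0)&=\epsilon A_0^{-1}\big(\epsilon u(0)-A_1\dot q(0)\big)=O(\epsilon^2).
\end{align*}
We have thus solved (\ref{eq:plant}), (\ref{eq:dob}) with $x(0)=0$. For all small $\epsilon$, the DOB starts in the closed unit ball. The nominal solution is zero, whereas $\psi(1)\ge1/2$. Hence \cite[Theorem 1]{byun}, read literally, fails for $\sigma<1/2$.

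\subsection{Discussion}
The argument of \cite{byun} needs two conditions which it does not state. First, its Lemma 1 moves $\Lambda$ through the filters. This requires $\Lambda P=P\Lambda$, which holds for identical filters.

Second, its Lemma 3 passes from the sector bound $\|K\|\le\kappa$ to exponential decay. The circle criterion permits this when the Nyquist curve of each $g_i/(1-g_i)$ avoids the disk $\{-1/(1+\zeta):|\zeta|\le\kappa\}$, as is explicitly required in \cite[Sec.~III-A]{ha}. Avoiding the disk is equivalent to
\begin{equation}\label{eq:circle}
\kappa\max_i\sup_\omega|g_i(\omega)|<1.
\end{equation}
For identical filters, the sector bound alone cannot give decay under a weaker condition. Indeed, if $\kappa|g(\omega)|\ge1$, a scaled rotation $K_0$ with eigenvalue $1/g(\omega)$ has norm at most $\kappa$, and $Lz=K_0z$ has an undamped solution.

Under these two conditions, $P-\Lambda PD=PK$, and (\ref{eq:circle}) implies Assumption \ref{as:gain}. Theorem \ref{thm} therefore covers the designs to which the original method applies. It also allows unequal filters which do not commute with $\Lambda$, as long as $\rho<1$. We do not claim that Assumption \ref{as:gain} is necessary for a particular plant and saturation; the second case of Proposition \ref{prop} shows that it need not be.

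\section{CONCLUSION}
This paper proves nominal performance recovery in the wire-pulling mode for bounded Lipschitz models, uniformly asymptotically stable nominal motions and filters which satisfy a small-gain condition. The saturation bounds the speed of the plant, so the DOB loop is almost time-invariant on short windows. Plancherel's identity makes the compensation error small in the mean, and nominal stability prevents its effect from accumulating. The counterexample shows that the original statement needs some condition on the filters or the saturation. A characterization of all designs which achieve recovery is left for future work.

\begin{thebibliography}{99}
\bibitem{byun} J. Byun, D. Lee, H. Seo, I. Jang, J. Choi, and H. J. Kim, ``Stability and robustness analysis of plug-pulling using an aerial manipulator,'' arXiv:2107.00353, 2021.
\bibitem{bs08} J. Back and H. Shim, ``Adding robustness to nominal output-feedback controllers for uncertain nonlinear systems: A nonlinear version of disturbance observer,'' \emph{Automatica}, vol.~44, 2008.
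\bibitem{bs09} J. Back and H. Shim, ``An inner-loop controller guaranteeing robust transient performance for uncertain MIMO nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~54, 2009.
\bibitem{kim} S. Kim, S. Choi, H. Kim, J. Shin, H. Shim, and H. J. Kim, ``Robust control of an equipment-added multirotor using disturbance observer,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~26, 2018.
\bibitem{lee} D. Lee, H. Seo, I. Jang, S. J. Lee, and H. J. Kim, ``Aerial manipulator pushing a movable structure using a DOB-based robust controller,'' \emph{IEEE Robot. Autom. Lett.}, vol.~6, 2021.
\bibitem{khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.
\bibitem{ha} W. Ha and J. Back, ``An output feedback stabilizer for MIMO nonlinear systems with uncertain input gain: Nonlinear nominal model,'' arXiv:1903.07290, 2019.
\bibitem{hopp} F. C. Hoppensteadt, ``Singular perturbations on the infinite interval,'' \emph{Trans. Amer. Math. Soc.}, vol.~123, 1966.
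\bibitem{banasiak} J. Banasiak, ``A note on the Tikhonov theorem on an infinite interval,'' arXiv:1911.12720, 2019.
\bibitem{zames} G. Zames, ``On the input-output stability of time-varying nonlinear feedback systems, Parts I and II,'' \emph{IEEE Trans. Autom. Control}, vol.~11, 1966.
\bibitem{sjlee} S. J. Lee, S. Kim, K. H. Johansson, and H. J. Kim, ``Robust acceleration control of a hexarotor UAV with a disturbance observer,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2016.
\bibitem{hc} N. Hovakimyan and C. Cao, \emph{$\mathcal{L}_1$ Adaptive Control Theory}. SIAM, 2010.
\bibitem{desoer} C. A. Desoer, ``Slowly varying system $\dot x=A(t)x$,'' \emph{IEEE Trans. Autom. Control}, vol.~14, 1969.
\bibitem{ek} F. Esfandiari and H. K. Khalil, ``Output feedback stabilization of fully linearizable systems,'' \emph{Int. J. Control}, vol.~56, 1992.
\bibitem{svm} J. A. Sanders, F. Verhulst, and J. Murdock, \emph{Averaging Methods in Nonlinear Dynamical Systems}, 2nd ed. Springer, 2007.
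\end{thebibliography}

\end{document}
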